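# Selection Consistency of Sparse Kernel Discriminant Analysis: Counterexamples and Short Proofs of Corrected Statements

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency theorem of Stefanski, Wu, and White (2014) for sparse kernel discriminant analysis makes two claims when the domain is compact, $\tau\to\infty$, and $\tau^d/n\to0$. Inverse bandwidths of important predictors diverge, and those of unimportant predictors vanish. We show by two examples that the second claim is false, so the theorem cannot be proved as printed. For the Gaussian kernel and any compactly supported predictor density, we give a short proof of the first claim at the original rate, provided that the important predictors belong to every set of predictors that determines the class probabilities. When the unimportant predictors are independent of the important ones and the response jointly, we recover both claims. This is done with a data-driven $\tau$ and no smoothness, and also with a slowly growing deterministic $\tau$ under smoothness and positivity conditions on a box.

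**Key words and Phrases:** Bandwidth selection; Bounded differences; Compactification; Covering inequality; Kernel discriminant analysis; Overfitting; Variable selection

## 1 Introduction

Starting from a measurement error model, Stefanski, Wu, and White (2014, hereafter SWW) derived *sparse kernel discriminant analysis* (SKDA). The method maximizes the likelihood of a kernel classifier over nonnegative inverse bandwidths $\lambda_1,\dots,\lambda_d$ with sum $\tau$. Their Theorem 1 states that if the domain is compact, $\tau\to\infty$, and $\tau^d/n\to0$, then the maximizer satisfies

$$
\text{(a) } \hat\lambda_j\to\infty \text{ for important } j,\qquad
\text{(b) } \hat\lambda_j\to0 \text{ for unimportant } j. \tag{1}
$$

Our aim was a simpler proof of this theorem at full strength. **No such proof exists, because (1b) is false under these hypotheses.** It can fail for every sequence $\tau\to\infty$. At rates that the theorem permits, it fails even for independent uniform predictors and a linear class probability. We address the statement printed in the article and have not consulted its online supplement.

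We therefore prove corrected statements. SWW build on bias and variance expansions of kernel density estimators. Our Theorems 1 and 2 use no expansions and no smoothness. Instead, Jensen's inequality and bounded differences show that the sample likelihood is uniformly close to its population version, and a symmetrization identifies the population maximizers on the compact cube $[0,\infty]^d$. This gives (1a) at the original rate when the important set is well defined. For independent noise predictors and a data-driven $\tau$, one more comparison gives (1b) with exact zeros. Only Theorem 3, which gives (1b) for slowly growing deterministic $\tau$ in smooth models with independent noise, requires a bias expansion.

The closest earlier work, apart from SWW, is the regression version of their method (White, Stefanski, and Wu, 2017). Hall, Racine, and Li (2004) and Hall, Li, and Racine (2007) showed that cross validation smooths away independent noise predictors. We borrow their independence condition and the kernel cancellation it produces. Manage, Wang, and Wells (2026) obtained selection consistency in regression by penalizing inverse bandwidths, with weights built from pilot derivative estimates.

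Our tools are also known. The covering inequality comes from distribution-free kernel regression (Devroye and Wagner, 1980; Devroye and Krzyżak, 1989). The inverse-moment bound is a variant of a standard binomial inequality (Györfi et al., 2002). Antos and Kontoyiannis (2001) applied bounded differences to plug-in entropy estimates, and Joe (1989) studied the bias of kernel entropy estimates. The compactness argument follows Wald (1949), and the symmetrization is the usual Dirichlet-form identity for reversible Markov chains.

Section 2 sets up the problem and presents the counterexamples. Section 3 states the consistency results, and Section 4 is a summary. Proofs are in the Appendix.

## 2 Selection Likelihoods and Unimportant Predictors

### 2.1 The SKDA Selection Likelihood

Throughout, $(\mathbf X_i,Y_i)$, $i\ge1$, are independent copies of $(\mathbf X,Y)$. The response has $K$ classes, each of positive probability. The predictor $\mathbf X=(X_1,\dots,X_d)$ has a Lebesgue density $f$ supported in a cube of side $R$. Both $d$ and $K$ are fixed.

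Write $P_k(x)=\Pr(Y=k\mid\mathbf X=x)$ and $P=(P_k)_k$. For $\lambda\in[0,\infty)^d$ let $|\lambda|=\sum_j\lambda_j$ and $G_\lambda(u)=\exp(-\frac12\sum_j\lambda_j^2u_j^2)$. The selection log-likelihood, divided by $n$, is

$$
\ell_n(\lambda)=\frac1n\sum_{i=1}^n\log
\frac{\sum_{l:Y_l=Y_i}G_\lambda(\mathbf X_i-\mathbf X_l)}{\sum_{l=1}^nG_\lambda(\mathbf X_i-\mathbf X_l)},
$$

and $\hat\lambda$ denotes any solution of

$$
\max\ \ell_n(\lambda)\quad\text{subject to}\quad \lambda\in[0,\infty)^d,\quad |\lambda|=\tau. \tag{2}
$$

For $K=2$ this is problem (13) of SWW. For general $K$ it is their problem (14) with the Gaussian kernel.

Call a set $A\subseteq\{1,\dots,d\}$ *sufficient* if $P(\mathbf X)$ is almost surely a function of $\mathbf X_A$. As in SWW, the important set $\mathcal I$ is a sufficient set of minimal cardinality, and the unimportant set $\mathcal U$ is its complement. In both examples below, $d=K=2$, $\mathcal I=\{1\}$, and $\mathcal U=\{2\}$.

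### 2.2 Two-Group Model with Dependent Predictors

Choose one of the centers $(0,0)$, $(0.03,1)$, $(1,0)$ at random, each with positive probability. To obtain $\mathbf X$, add an independent vector having an infinitely differentiable density supported in $[-0.01,0.01]^2$. Let $Y=0$ for the first center and $Y=1$ for the other two. Then $Y=1\{X_1>0.015\}$, whereas $X_2$ cannot distinguish the first cluster from the third.

**Proposition 1.** *In this model, for every sequence $\tau\to\infty$, almost surely $\hat\lambda_2>\tau/3$ for all large $n$.*

Although $X_2$ is redundant, it separates the first two clusters at a much smaller cost in $|\lambda|$ than $X_1$ does.

### 2.3 Two-Group Model with an Independent Noise Predictor

Let $\mathbf X$ be uniform on $[0,1]^2$, and let $\Pr(Y=1\mid\mathbf X)=(1+X_1)/3$.

**Proposition 2.** *In this model, if $\tau=n^a$ with $1/4<a<1/2$, then $\liminf_n\hat\lambda_2/\tau>0$ almost surely.*

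Here the cause is overfitting. Each observation helps to predict its own label, and the resulting gain in $\ell_n$ is of order $\tau^2/n$ only when both inverse bandwidths are of order $\tau$.

**Notes.** **i)** Proposition 2 has $\tau\to\infty$ and $\tau^2/n\to0$, and Proposition 1 includes all such sequences. Thus each refutes (1b), whether convergence is meant in probability or almost surely. **ii)** Population standardization does not help. The predictors have equal variances in Section 2.3, and the cluster probabilities in Section 2.2 can be chosen to make them equal.

## 3 Consistency of SKDA

The population versions of the kernel sums are

$$
p_k(x;\lambda)=E\big[1\{Y=k\}\,G_\lambda(x-\mathbf X)\big],\qquad p(x;\lambda)=\sum_kp_k(x;\lambda).
$$

Set $P_k(x;\lambda)=p_k(x;\lambda)/p(x;\lambda)$ and

$$
\ell(\lambda)=E\log P_Y(\mathbf X;\lambda),\qquad \ell^*=E\log P_Y(\mathbf X).
$$

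The difference $\ell^*-\ell(\lambda)$ is an expected Kullback–Leibler divergence, so it is nonnegative. Also let

$$
V(\lambda)=\prod_j(1+\lambda_j),\qquad \epsilon_n=(\log n)^{3/2}/\sqrt n .
$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\lambda$ and may change from line to line.

### 3.1 Important Predictors

**Lemma 1.** *For all $\lambda\in[0,\infty)^d$, $|E\ell_n(\lambda)-\ell(\lambda)|\le CV(\lambda)/n$. Moreover, almost surely for all large $n$,*

$$
\sup_{\lambda\in[0,n]^d}|\ell_n(\lambda)-E\ell_n(\lambda)|\le C\epsilon_n .
$$

Lemma 1 reduces the problem to the study of $\ell$. The next lemma describes how $\ell$ can approach its upper bound.

**Lemma 2.** *Suppose that $\lambda^m\in[0,\infty)^d$ converges coordinatewise to $\lambda\in[0,\infty]^d$. Then $\ell(\lambda^m)\to\ell^*$ if and only if $\{j:\lambda_j=\infty\}$ is sufficient.*

**Theorem 1.** *If $\tau\to\infty$ and $\tau^d/n\to0$, then almost surely, for every limit point $\lambda\in[0,\infty]^d$ of the solutions of (2), the set $\{j:\lambda_j=\infty\}$ is sufficient.*

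**Corollary 1.** *If in addition $\mathcal I$ is contained in every sufficient set, then almost surely $\hat\lambda_j\to\infty$ for all $j\in\mathcal I$.*

**Note.** The condition on $\mathcal I$ makes the important set well defined. Minimal cardinality alone does not, because two different predictors can each be sufficient. The condition holds whenever the law of $\mathbf X$ has the same null sets as the product of the laws of $\mathbf X_{\mathcal I}$ and $\mathbf X_{\mathcal U}$. Indeed, if $A$ is sufficient, Fubini's theorem then shows that $A\cap\mathcal I$ is sufficient, so $A\supseteq\mathcal I$ by minimality. This covers densities that are positive on a box and zero outside it, as well as the setting of Section 3.2.

### 3.2 Unimportant Predictors

Proposition 1 shows that (1b) needs a condition on the distribution. We assume that

$$
\mathbf X_{\mathcal U}\ \text{ is independent of }\ (\mathbf X_{\mathcal I},Y). \tag{3}
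$$

Under (3), every $p_k(x;\lambda)$ contains the factor $E\,G_{\lambda_{\mathcal U}}(x_{\mathcal U}-\mathbf X_{\mathcal U})$, which cancels from $P_k(x;\lambda)$. Thus $\ell$ does not depend on $\lambda_{\mathcal U}$.

Proposition 2 shows that the choice of $\tau$ must also be restricted. We first choose it from the data.

**Theorem 2.** *Assume (3). Let $\gamma=\gamma_n>0$ satisfy $\gamma\to0$, $n\gamma^{d+2}\to\infty$, and $n\gamma^4/(\log n)^3\to\infty$; for example, $\gamma=1/\log n$. Let $\hat\tau$ maximize*

$$
\max_{|\lambda|=\tau}\ell_n(\lambda)-\gamma\tau
$$

*over $\tau\ge0$, and let $\hat\lambda$ solve (2) with $\tau=\hat\tau$. Then, almost surely, $\hat\lambda_j\to\infty$ for $j\in\mathcal I$, and $\hat\lambda_j=0$ for $j\in\mathcal U$ and all large $n$.*

For deterministic $\tau$, the slope of $\ell$ must do the work of $\gamma$. To bound this slope we use the following condition.

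**Condition S.** The set $\mathcal I$ is nonempty, and $\mathbf X_{\mathcal I}$ is supported on a closed box. On this box its density is positive and $C^1$, and each $P_k$ is positive and $C^2$.

**Lemma 3.** *Under (3) and Condition S, whenever $\min_{j\in\mathcal I}\lambda_j$ is large enough,*

$$
\sum_{j\in\mathcal I}\lambda_j\frac{\partial\ell}{\partial\lambda_j}(\lambda)\ \ge\ c\Big(\min_{j\in\mathcal I}\lambda_j\Big)^{-4}.
$$

**Theorem 3.** *Assume (3) and Condition S. If $\tau\to\infty$, $\tau^{d+5}/n\to0$, and $\tau^{10}(\log n)^3/n\to0$, then the solutions of (2) satisfy (1a) and (1b) almost surely.*

## 4 Summary

For a compactly supported density and a well-defined important set, the conditions of SWW guarantee that Gaussian-kernel SKDA retains the important predictors. They do not guarantee that it discards the others, since both dependence and overfitting can prevent this. Under (3), both conclusions hold with the tuning rule of Theorem 2, or under the smoothness and rate conditions of Theorem 3.

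We do not claim that (3) is necessary or that the rates in Theorem 3 are sharp. In the model of Section 2.3 with $\tau=n^a$, conclusion (1b) holds for $0<a<1/10$ and fails for $1/4<a<1/2$. We have not settled the intermediate range.

## Appendix: Proofs

We use two standard concentration inequalities (see McDiarmid, 1989).

- *Bounded differences.* If a function $F$ of $n$ independent variables changes by at most $b$ when any one variable is changed, then $\Pr(|F-EF|>t)\le2\exp\{-2t^2/(nb^2)\}$.
- *Chernoff's bound.* If $W$ is a sum of independent $[0,1]$-valued variables and $0<\delta<1$, then $\Pr\{W\le(1-\delta)EW\}\le\exp(-\delta^2EW/2)$.

### A.1 A Covering Inequality

Let $\nu$ be a finite measure on the cube containing $\mathbf X$, and write $G_\lambda\nu(x)=\int G_\lambda(x-z)\,\nu(dz)$. Then, uniformly in $\nu$, $\lambda$, and $z$,

$$
\int\frac{\nu(dx)}{G_\lambda\nu(x)}\le CV(\lambda),\qquad
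\int\frac{G_\lambda(x-z)}{G_\lambda\nu(x)}\,\nu(dx)\le C. \tag{4}
$$

To see this, partition the cube into cells $Q$ according to the integer parts of $\lambda_1x_1,\dots,\lambda_dx_d$. For $x\in Q$ we have $G_\lambda\nu(x)\ge e^{-d/2}\nu(Q)$. Hence, for any $g\ge0$,

$$
\int\frac{g}{G_\lambda\nu}\,d\nu\le e^{d/2}\sum_Q\sup_Qg .
$$

For $g=1$ the sum is at most $\prod_j(R\lambda_j+2)$. For $g=G_\lambda(\cdot-z)$ it is at most $(1+2\sum_{m\ge0}e^{-m^2/2})^d$. This proves (4).

Below, $\mu_k=\Pr(\mathbf X\in\cdot\,,\,Y=k)$, so that $p_k=G_\lambda\mu_k$.

### A.2 Proof of Lemma 1

*The mean.* Let $S=1+T_2+\dots+T_n$, where the $T_l$ are independent, $[0,1]$-valued, and have common mean $t>0$. By convexity, $u^{T_l}\le1-T_l+T_lu$ for $0<u\le1$. Therefore

$$
E\frac1S=\int_0^1Eu^{S-1}\,du\le\int_0^1(1-t+tu)^{n-1}\,du\le\frac1{nt}.
$$

Jensen's inequality gives $-\log E(1/S)\le E\log S\le\log ES\le\log(1+nt)$, so

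$$
0\le E\log S-\log(nt)\le\frac1{nt}. \tag{5}
$$

Given $(\mathbf X_1,Y_1)=(x,k)$, the numerator and denominator of the first term of $\ell_n$ both have the form of $S$, with $t=p_k(x;\lambda)$ and $t=p(x;\lambda)\ge p_k(x;\lambda)$, respectively. By (5) and (4),

$$
|E\ell_n(\lambda)-\ell(\lambda)|\le\frac1n\sum_k\int\frac{d\mu_k}{G_\lambda\mu_k}\le\frac{CV(\lambda)}n .
$$

*The fluctuation.* For a list $D$ of at most $n$ points, let $H(D)=\sum_{x\in D}\log\sum_{x'\in D}G_\lambda(x-x')$. Then $n\ell_n$ is the sum of $H$ over the classes, minus $H$ of the whole sample. Adding a point $z$ to a list $D$ of fewer than $n$ points increases $H$, by at most

$$
\log n+\sum_{x\in D}\frac{G_\lambda(x-z)}{\sum_{x'\in D}G_\lambda(x-x')}\le\log n+C .
$$

The last step is (4) for the counting measure on $D$. Changing one observation therefore changes $\ell_n$ by at most $C(\log n)/n$. By bounded differences,

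$$
\Pr\{|\ell_n(\lambda)-E\ell_n(\lambda)|>M\epsilon_n\}\le2n^{-cM^2}.
$$

For large $M$, a union bound and the Borel–Cantelli lemma give the assertion on the grid of mesh $n^{-2}$ in $[0,n]^d$, which has $(n^3+1)^d$ points.

Finally, replacing $\lambda$ by $\lambda'$ changes the logarithm of each kernel weight by at most $\frac12R^2\sum_j|\lambda_j^2-\lambda_j'^2|$. Hence

$$
|\ell_n(\lambda)-\ell_n(\lambda')|\le R^2\sum_j|\lambda_j^2-\lambda_j'^2| . \tag{6}
$$

Passing from the grid to all of $[0,n]^d$ thus costs only $O(1/n)$. ∎

### A.3 Proof of Lemma 2

Let $A=\{j:\lambda_j=\infty\}$, and let $B$ be its complement. Define

$$
q_k(x)=\int G_{\lambda_B}(x_B-z_B)\,(P_kf)(x_A,z_B)\,dz_B,\qquad Q_k=q_k\Big/\sum_{k'}q_{k'},
$$

with $q_k=P_kf$ if $B$ is empty. The denominator is almost surely positive at $\mathbf X$.

In the coordinates $B$, the kernels converge uniformly on bounded sets. In the coordinates $A$, the normalized kernels form an approximate identity in $L^1$. Hence

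$$
p_k(\cdot\,;\lambda^m)\prod_{j\in A}\frac{\lambda_j^m}{\sqrt{2\pi}}\ \longrightarrow\ q_k
$$

in $L^1$ on the cube. It follows that $P_Y(\mathbf X;\lambda^m)\to Q_Y(\mathbf X)$ in probability. By (4),

$$
E\frac1{P_Y(\mathbf X;\lambda^m)}
=\sum_k\iint\frac{G_{\lambda^m}(x-z)}{G_{\lambda^m}\mu_k(x)}\,\mu_k(dx)\,f(z)\,dz\le C .
$$

So $Q_Y(\mathbf X)>0$ almost surely by Fatou's lemma, and the variables $\log P_Y(\mathbf X;\lambda^m)$ are uniformly integrable. Thus $\ell(\lambda^m)\to E\log Q_Y(\mathbf X)$. By the equality case of the Kullback–Leibler inequality, this limit is $\ell^*$ exactly when $Q_k(\mathbf X)=P_k(\mathbf X)$ almost surely for every $k$.

If $A$ is sufficient, then $P_k$ factors out of the integral defining $q_k$, and so $Q_k=P_k$.

Conversely, suppose that $Q_k(\mathbf X)=P_k(\mathbf X)$ almost surely for every $k$. Let $\nu$ be the law of $\mathbf X_B$ given $\mathbf X_A=x_A$, and let $u=P_k(x_A,\cdot)$. For almost every value $x_A$ of $\mathbf X_A$,

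$$
\int G_{\lambda_B}(y-z)\{u(y)-u(z)\}\,\nu(dz)=0\quad\text{for }\nu\text{-almost every }y .
$$

Multiply by $u(y)$, integrate, and symmetrize in $y$ and $z$. The result is

$$
\iint G_{\lambda_B}(y-z)\{u(y)-u(z)\}^2\,\nu(dy)\,\nu(dz)=0 .
$$

Since the kernel is positive, $u$ is $\nu$-almost surely constant. Hence $A$ is sufficient. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

Let $\Delta_n(T)=\sup_{|\lambda|\le T}|\ell_n(\lambda)-\ell(\lambda)|$. By Lemma 1, almost surely for all large $n$,

$$
\Delta_n(T)\le C(T^d/n+\epsilon_n),\qquad 1\le T\le n. \tag{7}
$$

Thus $\Delta_n(\tau)\to0$. Since $\{1,\dots,d\}$ is sufficient, Lemma 2 gives

$$
\ell^*\ge\ell(\hat\lambda)\ge\ell(\tau/d,\dots,\tau/d)-2\Delta_n(\tau)\to\ell^* .
$$

Applying Lemma 2 along any convergent subsequence of $\hat\lambda$ proves Theorem 1. If $\hat\lambda_j\not\to\infty$, then compactness of $[0,\infty]^d$ yields a limit point with $\lambda_j<\infty$. Some sufficient set then omits $j$, which proves Corollary 1. ∎

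### A.5 Proof of Theorem 2

The vector $\hat\lambda$ maximizes $\ell_n(\lambda)-\gamma|\lambda|$ over $[0,\infty)^d$. Since $\ell_n$ is continuous, $\ell_n\le0$, and $\ell_n(0)\ge-\log K$, maximizers exist and satisfy $|\hat\lambda|\le T:=(\log K)/\gamma$. By (7) and the conditions on $\gamma$, we have $\Delta_n(T)=o(\gamma^2)$ almost surely.

Comparison with $(\gamma^{-1/2},\dots,\gamma^{-1/2})$ gives, for large $n$,

$$
\ell(\hat\lambda)\ge\ell(\gamma^{-1/2},\dots,\gamma^{-1/2})-d\gamma^{1/2}-2\Delta_n(T)\to\ell^* .
$$

Under (3), every sufficient set contains $\mathcal I$. As in Section A.4, $\hat\lambda_j\to\infty$ for $j\in\mathcal I$.

Now let $s=\sum_{j\in\mathcal U}\hat\lambda_j$, and compare $\hat\lambda$ with $(\hat\lambda_{\mathcal I},0)$. The function $\ell$ takes the same value at both points. Using this and (6),

$$
\gamma s\le\ell_n(\hat\lambda)-\ell_n(\hat\lambda_{\mathcal I},0)\le\min\{2\Delta_n(T),\,R^2s^2\}.
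$$

If $s>0$, then $s\ge\gamma/R^2$, and so $\gamma^2/R^2\le2\Delta_n(T)$. This is impossible for large $n$. ∎

### A.6 Proof of Lemma 3

By (3) we may drop the coordinates in $\mathcal U$. After rescaling, the box is a unit cube and $f$ denotes the density on it. Minimality of $\mathcal I$ implies that no $\partial_jP$ vanishes identically.

Put $h_j=1/\lambda_j$ and $h=\max_jh_j$, and let a dot denote the operator $\sum_jh_j\,\partial/\partial h_j$. The quantity to be bounded is $-\dot\ell$. By compactness, it suffices to show that $\liminf(-\dot\ell/h^4)>0$ along every sequence for which $h\to0$ and each $h_j/h$ has a limit $\theta_j$. Note that $\max_j\theta_j=1$.

Let $r(x)=P(x;\lambda)-P(x)$. Since $\sum_k\dot r_k=0$,

$$
-\dot\ell=\int\sum_kw_k\,r_k\,\dot r_k\,dx,\qquad w_k(x)=\frac{f(x)}{P_k(x;\lambda)}. \tag{8}
$$

The weights $w_k$ lie between two positive constants.

*Step 1: truncated normal moments.* Let $Z$ have density proportional to $G_\lambda(x-\cdot)$ on the cube. Then $Z_j=x_j+h_j\xi_j$, where the $\xi_j$ are independent standard normal variables truncated to $[-x_j/h_j,(1-x_j)/h_j]$. For $h\le1/4$, their moments of each order are uniformly bounded. Set

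$$
m_j=E\xi_j,\qquad \tilde m_j=\operatorname{Cov}(\xi_j^2,\xi_j),\qquad a_j=\min(x_j,1-x_j)/h_j .
$$

If $x_j\le1/2$, then $E(\xi_j\mid|\xi_j|)=|\xi_j|1\{|\xi_j|>a_j\}$. This is nonnegative and nondecreasing in $|\xi_j|$, so $m_j\ge0$ and $\tilde m_j\ge0$. For $x_j>1/2$ both signs are reversed. Consequently

$$
m_j\tilde m_j\ge c\,1\{a_j\le1\},\qquad |m_j|+|\tilde m_j|\le Ce^{-a_j}. \tag{9}
$$

For the first bound, note that $m_j\tilde m_j$ is positive and continuous as the distances from $0$ to the two truncation points range over the compact set $[0,1]\times[2,\infty]$. The second is a normal tail bound.

*Step 2: expansion.* Let $\psi(z)=\{P(z)-P(x)\}f(z)$. Since the dot operator applied to $\log G_\lambda(x-z)$ gives $\sum_j(z_j-x_j)^2/h_j^2$,

$$
r=\frac{E\psi(Z)}{Ef(Z)},\qquad
\dot r=\frac{\operatorname{Cov}\{\|\xi\|^2,\psi(Z)\}-r\operatorname{Cov}\{\|\xi\|^2,f(Z)\}}{Ef(Z)} .
$$

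Uniformly on the cube, $f(x+\delta)=f(x)+O(\|\delta\|)$ and

$$
\psi(x+\delta)=f\sum_j\delta_j\partial_jP+\sum_{j,l}\delta_j\delta_l\big(\tfrac12f\,\partial_j\partial_lP+\partial_jP\,\partial_lf\big)+o(\|\delta\|^2).
$$

Let $J$ be the set of $j$ for which $\partial_jP$ is nonzero somewhere on the faces $x_j\in\{0,1\}$. For $j\notin J$ we have $\|\partial_jP\|\le Ch_ja_j$, so by (9) the corresponding linear terms contribute $O(h^2)$. Therefore

$$
r=\sum_{j\in J}h_jm_j\,\partial_jP+h^2e,\qquad
\dot r=\sum_{j\in J}h_j\tilde m_j\,\partial_jP+h^2\tilde e, \tag{10}
$$

with $e$ and $\tilde e$ uniformly bounded.

At a fixed interior point, all linear terms are $o(h^2)$ by (9), and the moments of $\xi$ converge to standard normal moments. In particular $\operatorname{Var}(\xi_j^2)\to2$. Hence $e\to b$ and $\tilde e\to2b$ pointwise in the interior, where

$$
b=\sum_j\theta_j^2\,\frac{\partial_j(f^2\partial_jP)}{2f^2}.
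$$

*Step 3: positivity.* Insert (10) into (8). By the first bound in (9) and continuity of $\partial_jP$, the diagonal term for each $j\in J$ is at least $ch_j^3$. For the cross terms, note that $m_j$ and $\tilde m_j$ depend on $x$ only through $x_j$, and that $\int_0^1(|m_j|+|\tilde m_j|)\,dx_j\le Ch_j$. This gives

$$
-\dot\ell\ \ge\ c\sum_{j\in J}h_j^3-Ch^2\sum_{j\in J}h_j^2+h^4\int\sum_kw_ke_k\tilde e_k\,dx .
$$

If $\theta_j>0$ for some $j\in J$, then $-\dot\ell/h^4\to\infty$. Otherwise the middle term is $o(h^4)$, and bounded convergence gives

$$
\liminf(-\dot\ell/h^4)\ge2\int\sum_k\frac{f\,b_k^2}{P_k}\,dx .
$$

In this case only indices $j\notin J$ contribute to $b$, so integration by parts has no boundary terms:

$$
\int f^2\sum_kP_kb_k\,dx=-\frac12\sum_{j\notin J}\theta_j^2\int f^2\|\partial_jP\|^2\,dx<0 .
$$

Thus $b\not\equiv0$, and the lower limit is positive. ∎

### A.7 Proof of Theorem 3

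Corollary 1 gives (1a). Let $s=\sum_{j\in\mathcal U}\hat\lambda_j$ and $t_1=\tau/(\tau-s)$. The point $(t_1\hat\lambda_{\mathcal I},0)$ is feasible for (2). For $1\le t\le t_1$ and $j\in\mathcal I$ we have $\hat\lambda_j\le t\hat\lambda_j\le\tau$. So by Lemma 3, for large $n$,

$$
2\Delta_n(\tau)\ge\ell(t_1\hat\lambda_{\mathcal I},0)-\ell(\hat\lambda_{\mathcal I},0)\ge c\tau^{-4}\log t_1\ge c\tau^{-5}s .
$$

By (7), $s\le C\tau^5(\tau^d/n+\epsilon_n)\to0$. ∎

### A.8 Proof of Proposition 1

Let $\alpha$ be the smallest of the three sample cluster proportions. It converges almost surely to a positive number. Write

$$
-\ell_n=\frac1n\sum_i\log(1+O_i/S_i),
$$

where $S_i$ and $O_i$ are the kernel sums at $\mathbf X_i$ over its own class and over the other class.

First take $\lambda=(\tau/2,\tau/2)$. Points of different classes differ by at least $0.98$ in some coordinate, so $O_i\le ne^{-0.12\tau^2}$. Points of the same cluster differ by at most $0.02$ in each coordinate, so $S_i\ge\alpha ne^{-0.0001\tau^2}$. Hence

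$$
-\ell_n(\tau/2,\tau/2)\le\alpha^{-1}e^{-0.11\tau^2}.
$$

Now take any feasible $\lambda$ with $\lambda_2\le\tau/3$. Every kernel weight between the first two clusters is at least

$$
\exp\{-\tfrac12\tau^2(0.05^2+1.02^2/9)\}\ge e^{-0.06\tau^2}.
$$

Since $S_i\le n$, the observations in the first cluster alone give

$$
-\ell_n(\lambda)\ge\alpha\log(1+\alpha e^{-0.06\tau^2})\ge\tfrac12\alpha^2e^{-0.06\tau^2}.
$$

For large $n$ this exceeds the first bound, so no such $\lambda$ solves (2). ∎

### A.9 Proof of Proposition 2

Let $\lambda^\circ=(\tau/2,\tau/2)$ and $v=\int_{\mathbb R^2}G_{\lambda^\circ}=8\pi/\tau^2$. On the unit square, $cv\le p_k(x;\lambda^\circ)\le v$. At interior points, $p_k(x;\lambda^\circ)/v\to P_k(x)$.

Because $P$ is Lipschitz, $P(x;\lambda^\circ)-P(x)=O(1/\tau)$ uniformly. All class probabilities lie in $[1/3,2/3]$, so bounding the Kullback–Leibler divergence by the chi-squared divergence gives

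$$
\ell(\lambda^\circ)\ge\ell^*-C\tau^{-2}. \tag{11}
$$

We next bound the gain from overfitting. Condition on $(\mathbf X_1,Y_1)=(x,k)$ with $x$ interior, and let $S=1+T_2+\dots+T_n$ be the numerator sum of Section A.2 at $\lambda^\circ$. Then $t=ET_l\sim vP_k(x)$. Since $G_\lambda^2=G_{\sqrt2\lambda}$, also $ET_l^2\sim t/2$.

Put $m=ES=1+(n-1)t$ and $W=S/m-1$. We have $\log(1+w)\ge w-\frac23w^2$ for $w\ge-0.1$, and always $S/m\ge1/n$. Therefore

$$
E\log S\ge\log m-\frac{2n\,ET_l^2}{3m^2}-(\log n)\Pr(W<-0.1).
$$

By Chernoff's bound, the probability is at most $e^{-(n-1)t/200}$. Since $nt$ is of order $n^{1-2a}$ and $t\to0$, it follows that

$$
\liminf\ nt\,\{E\log S-\log(nt)\}\ge1-\tfrac23\cdot\tfrac12=\tfrac23 .
$$

The expression in braces is nonnegative by (5), so Fatou's lemma applies when we average over $(\mathbf X_1,Y_1)$. For the denominator sum, use the upper bound in (5) and bounded convergence. Together these give

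$$
\liminf\ nv\,\{E\ell_n(\lambda^\circ)-\ell(\lambda^\circ)\}
\ge\frac23E\frac1{P_Y(\mathbf X)}-\lim E\frac v{p(\mathbf X;\lambda^\circ)}
=\frac43-1>0. \tag{12}
$$

Because $a>1/4$, both $\tau^{-2}$ and $\epsilon_n$ are $o(\tau^2/n)$. By (11), (12), and Lemma 1, almost surely for all large $n$,

$$
\ell^*+\frac{c\tau^2}n\le\ell_n(\lambda^\circ)\le\ell_n(\hat\lambda)
\le\ell^*+\frac{C(1+\tau)(1+\hat\lambda_2)}n+C\epsilon_n .
$$

Hence $\hat\lambda_2\ge c\tau$ for all large $n$. ∎

## References

- Antos A, Kontoyiannis I. Convergence properties of functional estimates for discrete distributions. *Random Structures and Algorithms*. 2001; 19:163–193.
- Devroye L, Krzyżak A. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*. 1989; 23:71–82.
- Devroye L, Wagner TJ. Distribution-free consistency results in nonparametric discrimination and regression function estimation. *The Annals of Statistics*. 1980; 8:231–239.
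- Györfi L, Kohler M, Krzyżak A, Walk H. *A Distribution-Free Theory of Nonparametric Regression*. New York: Springer; 2002.
- Hall P, Li Q, Racine J. Nonparametric estimation of regression functions in the presence of irrelevant regressors. *The Review of Economics and Statistics*. 2007; 89:784–789.
- Hall P, Racine J, Li Q. Cross-validation and the estimation of conditional probability densities. *Journal of the American Statistical Association*. 2004; 99:1015–1026.
- Joe H. Estimation of entropy and other functionals of a multivariate density. *Annals of the Institute of Statistical Mathematics*. 1989; 41:683–697.
- Manage S, Wang YS, Wells MT. Nonparametric regression via tree-guided feature aggregation. 2026; arXiv:2605.26653.
- McDiarmid C. On the method of bounded differences. In: *Surveys in Combinatorics*. Cambridge University Press; 1989. p. 148–188.
- Stefanski LA, Wu Y, White K. Variable selection in nonparametric classification via measurement error model selection likelihoods. *Journal of the American Statistical Association*. 2014; 109:574–589.
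- Wald A. Note on the consistency of the maximum likelihood estimate. *The Annals of Mathematical Statistics*. 1949; 20:595–601.
- White KR, Stefanski LA, Wu Y. Variable selection in kernel regression using measurement error selection likelihoods. *Journal of the American Statistical Association*. 2017; 112:1587–1597.
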